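# Unbiasedness and consistency of Gini tests based on overlapping sample spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformity may be tested by rejecting for large values of $G_{m,n}(r)$, the mean $r$-th power difference of the overlapping $m$-spacings. We determine the asymptotic behaviour of the smallest power of this test over all alternatives, for every $r>0$ and $m=o(n)$. Gini's mean difference test ($r=1$) is consistent and asymptotically unbiased if $m\le3$, and is neither if $m\ge4$. For $r>1$, the test is asymptotically unbiased exactly when $m=o(n^{r-1})$, and consistent exactly when $m=o(n^{2-2/r})$. The Greenwood test shares its Pitman efficacy with $G_{m,n}(2)$, but is asymptotically unbiased exactly when $m=o(n^{1/5})$. For $r\ge1$, all these failures disappear when the spacings are wrapped around the circle. The main tool is a lower bound that holds under arbitrary sequences of alternatives.

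## 1 Introduction

A basic goodness of fit problem is to decide whether iid observations $X_1,\dots,X_{n-1}$ follow a given continuous law. After the probability integral transform, their distribution $F$ lives on $[0,1]$, and the null hypothesis $H_0$ says that $F$ is uniform. Write $X_{1:n}\le\dots\le X_{n-1:n}$ for the order statistics, with $X_{0:n}=0$ and $X_{n:n}=1$. The $N=n-m+1$ scaled overlapping $m$-spacings are
$$Y_j=n(X_{j+m:n}-X_{j:n}),\qquad j=0,\dots,n-m.$$
The generalized Gini's mean difference and the Greenwood statistic are
$$G=G_{m,n}(r)=\frac1{N(N-1)}\sum_{i,j}|Y_i-Y_j|^r\quad(r>0),\qquad V=\sum_jY_j^2 .$$

Each test rejects for large values, with any critical value for which the size tends to $\alpha\in(0,1)$. Let $\beta_n(F)$ be the power, and let $\beta_n^*$ be its infimum over non-uniform absolutely continuous $F$. A test is *consistent* if $\beta_n(F)\to1$ for each such $F$, and *asymptotically unbiased* if $\beta_n^*\to\alpha$. Since $\beta_n$ is continuous in total variation, $\limsup\beta_n^*\le\alpha$, and $\beta_n^*$ is unchanged if only smooth positive densities are allowed.

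For $m=1$, Weiss (1956) proved consistency of power sums of spacings against a wide class of alternatives. Jammalamadaka and Goria (2004) studied $G_{1,n}(1)$, and Tung and Jammalamadaka (2012) treated general U-statistics of simple spacings. For sum functions of overlapping spacings, Rao and Kuo (1984) compared efficacies at fixed $m$. Hall (1986) and Mirakhmedov (2025) let $m$ grow, using wrapped spacings and smooth alternatives at distance $(nm)^{-1/4}$. Bias is known for other tests of fit; see Massey (1950) for Kolmogorov's test in finite samples.

The closest work is that of Singh and Misra (2021). They found the limit laws of U-statistics of the $Y_j$ for fixed $m$, under $H_0$ and under smooth local alternatives. They showed that $G_{m,n}(2)$ has maximal efficacy, equal to that of $V$. Their simulations favour $r=1$ for a heavy tailed alternative, and they suggest $m=4$ or $5$. However, one of their tables also reports a power of $0.0247$ at level $0.05$, for $r=1$ and $m=10$.

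This prompts a question that local efficiency cannot answer: for which $m$ and $r$ can the power stay below the level, however large the sample? We give the following answer for $m=o(n)$.

| Exponent | Asymptotically unbiased | Consistent |
|---|---|---|
| $0<r<1$ | never | never |
| $r=1$ | iff $m\le3$ eventually | iff $m\le3$ eventually |
| $1<r<2$ | iff $m=o(n^{r-1})$ | iff $m=o(n^{2-2/r})$ |
| $r\ge2$ | always | always |

The failures come from uniform laws on subintervals. These shrink every spacing except the first and the last, and those two may not make up the loss. Most of the work is to show that no other alternative is asymptotically worse, even one that has gaps or oscillates at the scale of the spacings. We know of no earlier power bound for overlapping spacings that is uniform over all alternatives.

Section 2 gives the null distribution, and Section 3 gives the lower bound. Section 4 contains the main results, which are illustrated in Section 5.

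## 2 Asymptotic null distribution

Throughout, $r$ is fixed and $K=n/m\to\infty$. The letter $C$ denotes constants depending only on $r$, and inequalities are asserted for large $n$. All results also hold along subsequences.

Let $S_1<\dots<S_{n-1}$ be an ordered uniform sample on $[0,n]$, with $S_0=0$ and $S_n=n$. We couple all distributions by setting
$$x_i:=nX_{i:n}=q(S_i)\quad(0<i<n),\qquad q(u)=nF^{-1}(u/n),$$
with $x_0=0$ and $x_n=n$. The null spacings are $T_j=S_{j+m}-S_j$. A superscript $0$ marks a statistic computed from them.

Let $Z_1,\dots,Z_n$ be iid standard exponential variables with average $\bar Z$. Put $\zeta_j=Z_{j+1}+\dots+Z_{j+m}$ and $\xi_j=(\zeta_j-m)/\sqrt m$. We may take $T_j=\zeta_j/\bar Z$, and these ratios are independent of $\bar Z$. Hence $T_j=\mathbb E[\zeta_j\mid T_j]$. Jensen's inequality and the gamma moment generating function give
$$\mathbb E e^{|T_j-m|/(2\sqrt m)}\le\mathbb Ee^{|\xi_j|/2}\le C.\tag{1}$$
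Define $\theta=\mathbb E|\zeta_0-\zeta_m|^r$. Then $\theta\asymp m^{r/2}$, and as $m\to\infty$,
$$\theta/m^{r/2}\to\mu_r:=2^r\,\Gamma\big(\tfrac{r+1}2\big)/\sqrt\pi .$$

We need the following auxiliary result. For fixed $m$, the normal limit is due to Singh and Misra (2021).

**Theorem 1.** *For every $r>0$, $G^0/\theta=1+O_p(K^{-1/2})$. If $r\ge1$, and $m$ is fixed or tends to infinity, then $\sqrt K(G^0/\theta-1)$ converges to a centred normal law with positive variance. When $m\to\infty$, this variance is*
$$\sigma_r^2=8\int_0^1\Big\{{}_2F_1\big(-\tfrac r2,-\tfrac r2;\tfrac12;\tfrac{\rho^2}4\big)-1\Big\}\,d\rho .$$
*In particular, $\sigma_2^2=4/3$.*

*Proof.* Let $\vartheta=\theta/m^{r/2}$, $g(x)=\mathbb E|x-\xi_0|^r$ and $\psi(x,y)=|x-y|^r-g(x)-g(y)+\vartheta$. The expectation of $\psi(\xi_i,\xi_j)\psi(\xi_k,\xi_l)$ vanishes if one index is at distance at least $m$ from the other three. Only $O(n^2m^2)$ quadruples remain, so the U-statistic with kernel $\psi$ is $O_p(1/K)$.

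Also $\bar Z-1=(n\sqrt m)^{-1}\sum_j\xi_j+O_p(\sqrt m/n)$. Expanding the factor $\bar Z^{-r}$ in $G^0$ gives
$$G^0/\theta-1=\frac1n\sum_j\{\varphi(\xi_j)-2\}+O_p(1/K),\qquad \varphi(x)=\frac{2g(x)}\vartheta-\frac{rx}{\sqrt m}.$$
Averages of the summands over successive blocks of $m$ indices form a 1-dependent array with bounded third absolute moments. This proves the first assertion. Such an array obeys the central limit theorem when its variance per term has a positive limit (Berk, 1973).

For fixed $m$, the limit exists by stationarity. Projection on the individual $Z_i$ shows that it is at least $m\operatorname{Var}\mathbb E[\varphi(\xi_0)\mid Z_1]$. This is positive because $\varphi$ is strictly convex on the support of $\xi_0$.

If $m\to\infty$ and $k/m\to1-\rho$, then (1) and the central limit theorem give
$$\operatorname{Cov}(\varphi(\xi_0),\varphi(\xi_k))\to4\operatorname{Cov}(|\eta|^r,|\eta'|^r)/(\mathbb E|\eta|^r)^2,$$
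where $(\eta,\eta')$ is standard bivariate normal with correlation $\rho/2$. By the formula for bivariate normal absolute moments (Nabeya, 1951), this is four times the integrand in the theorem, which is positive for $\rho>0$. Summing over $|k|<m$ gives $\sigma_r^2$. ∎

Consequently, the critical value of $G$ is $\theta(1+O(K^{-1/2}))$.

## 3 Lower bound under an arbitrary sequence of alternatives

In this section $r\ge1$. We first show that the interior of the sample cannot appreciably reduce the statistic, except through its overall scale. We then account for the two ends.

Put $\Lambda=\log^2K$, $\ell=m\Lambda$ and $M=r\Lambda^{r-1}$. Let
$$h(x)=\begin{cases}|x|^r,&|x|\le\Lambda,\\ \Lambda^r+M(|x|-\Lambda),&|x|>\Lambda.\end{cases}$$
This function is even, convex and $M$-Lipschitz, and $|x|-1\le h(x)\le|x|^r$. We write $A\lesssim B$ for $A\le(\log K)^CB$. A quantity is *negligible* if it is smaller than every power of $1/K$.

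Lemmas 2–5 are uniform over all $L$ and $p$ satisfying the following assumption.

**A1.** We have $0.9n\le L\le n$, the function $p:[0,L]\to\mathbb R$ is nondecreasing, and
$$p(L-\ell)-p(\ell)=L,\qquad b:=p(L)-p(0)-L\le nK^{-1/20}.$$

The *windows* of a set $\chi=\{u_1<\dots<u_\nu\}\subset[0,L]$ are the intervals $[u_j,u_{j+m}]$. Write $t_j=u_{j+m}-u_j$ and $P_j=p(u_{j+m})-p(u_j)$, and define
$$W_p=\frac1{n^2}\sum_{i,j}h\Big(\frac{P_i-P_j}{\sqrt m}\Big),\qquad W_0=\frac1{n^2}\sum_{i,j}h\Big(\frac{t_i-t_j}{\sqrt m}\Big),\qquad R=W_p-W_0 .$$
Until Lemma 5, expectations involving $\chi$ refer to a Poisson process of unit rate. Let $\nabla_u$ denote the change caused by adding the point $u$, and let $f$ be the gamma$(m,1)$ density.

The next lemma collects standard tools.

**Lemma 1.**

*(a) The windows $[u,u+t]\subset[0,L]$ have intensity $f(t)\,du\,dt$. Ordered pairs of disjoint windows have the product intensity.*

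*(b) Let $U$ be a square integrable function of independent variables, and let $\Delta_k$ be its change when the $k$-th variable is resampled. Then $\operatorname{Var}U\le\frac12\sum_k\mathbb E\Delta_k^2$.*

*(c) Let $U$ be a centred function, with finite fourth moment, of a unit rate Poisson process on an interval $B$ with $|B|\ge1$. Then*
$$\mathbb EU^2\le\int_B\mathbb E(\nabla_uU)^2du,\qquad \mathbb EU^4\le70|B|\int_B\mathbb E(\nabla_uU)^4du .$$

*Proof.* Part (a) follows from the multivariate Mecke formula, and the first bound in (c) is the Poincaré inequality (Last and Penrose, 2017). Part (b) is the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986).

For the last bound we follow Last, Peccati and Schulte (2016) and apply the Poincaré inequality to $U^2$. With $D=\int_B(\nabla_uU)^2du$,
$$\mathbb EU^4\le(\mathbb ED)^2+8\mathbb E[U^2D]+2\int_B\mathbb E(\nabla_uU)^4du .$$
Now use $8U^2D\le U^4/2+32D^2$ and $D^2\le|B|\int_B(\nabla_uU)^4du$. ∎

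For $0\le t\le\ell$, let $A_t=\{p(u+t)-p(u)\}/\sqrt m$, with $u$ uniform on $[0,L-t]$. Put
$$\kappa(t)=\sqrt m\,\mathbb EA_t,\qquad w(t)=\tfrac12\mathbb E|A_t-\mathbb EA_t|.$$
Since $\kappa(t)=(L-t)^{-1}\int_0^t\{p(L-v)-p(v)\}\,dv$, assumption A1 gives, for almost every $t$,
$$1\le\kappa'(t)=\frac{p(L-t)-p(t)+\kappa(t)}{L-t}\le1+CK^{-1/20}.\tag{2}$$

Let $\tau$ have density $f$ conditioned on $[0,\ell]$. By (1), the excluded mass is negligible. Put $\hat\tau=(\tau-m)/\sqrt m$, and let primes on random variables denote independent copies. Define
$$H=\mathbb Eh(A_\tau-A'_{\tau'}),\qquad H_0=\mathbb Eh(\hat\tau-\hat\tau'),\qquad\gamma=\min(1,H-H_0),\qquad\omega=\mathbb Ew(\tau).$$
Thus $\gamma$ measures the gain in the mean, and $\omega$ measures how far the increments of $p$ depend on their location.

**Lemma 2.** *We have $\gamma\ge0$ and $\mathbb ER\ge\gamma/2-K^{-3/4}$. If $\gamma<1$, then $\omega\le C\gamma^{1/(2r+5)}$.*

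*Proof.* Fix $t,t'\le\ell$, and write $A=A_t$, $A'=A'_{t'}$ and $c=\mathbb EA'$. By the Jensen and triangle inequalities,
$$w(t)\le\mathbb E|A-c|\le\mathbb E|A-A'|,\qquad\mathbb E|A'-c|\le2\mathbb E|A-A'|.\tag{3}$$
Jensen's inequality, used once with (2) and once with (3), gives
$$\mathbb Eh(A-A')\ge\max\big\{h\big((t-t')/\sqrt m\big),\,h(w(t))\big\}.$$
Therefore
$$H-H_0\ge\mathbb E\big[h(w(\tau))-h(\hat\tau-\hat\tau')\big]_+\ge0.\tag{4}$$

Next we bound the mean. Two windows of length at most $\ell$ are disjoint if their starting points satisfy $|u-u'|>\ell$. Since $h(A-A')\le M(|A-c|+|A'-c|)$, (3) gives
$$\mathbb E\big[h(A-A');\,|u-u'|\le\ell\big]\le\frac{6M\ell}{L-\ell}\{1+\mathbb Eh(A-A')\}.$$
Discard these pairs and all windows longer than $\ell$. By Lemma 1(a),
$$\mathbb EW_p\ge(L/n)^2(1-\delta)H-\delta\quad\text{for some }0\le\delta\lesssim1/K.$$
In $\mathbb EW_0$, the disjoint pairs contribute at most $(L/n)^2H_0$ plus a negligible term. The other pairs have $|i-j|\le m$, and contribute at most
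$$2M(2m+1)n^{-2}\,\mathbb E\sum_j|t_j-m|/\sqrt m\lesssim1/K.$$
As $H\ge H_0+\gamma$ and $H_0\le C$, the bound on $\mathbb ER$ follows.

Finally, let $\gamma<1$ and $0<\epsilon\le1$, and put $\Psi=(w(\tau)-|\hat\tau-\hat\tau'|-\epsilon)_+$. The slope of $h$ on $[\epsilon,\infty)$ is at least $\epsilon^{r-1}$, so (4) gives $\mathbb E\Psi\le\gamma\epsilon^{1-r}$.

Let $\mathcal B=\{x:\mathbb P(|\hat\tau'-x|\le\epsilon)<\epsilon^3\}$. Cover $[-1/\epsilon,1/\epsilon]$ by at most $3\epsilon^{-2}$ intervals of length $\epsilon$. Each one that meets $\mathcal B$ has probability less than $\epsilon^3$. With Chebyshev's inequality, this gives $\mathbb P(\hat\tau\in\mathcal B)\le C\epsilon$. Hence
$$\mathbb E[w(\tau);\hat\tau\notin\mathcal B]\le2\epsilon+\epsilon^{-3}\mathbb E\Psi,$$
$$\mathbb E[w(\tau);\hat\tau\in\mathcal B]\le\mathbb E\Psi+\epsilon+\mathbb E\big[|\hat\tau-\hat\tau'|;\hat\tau\in\mathcal B\big]\le\mathbb E\Psi+C\sqrt\epsilon .$$
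Thus $\omega\le C(\sqrt\epsilon+\gamma\epsilon^{-r-2})$. Take $\epsilon=\gamma^{2/(2r+5)}$, or let $\epsilon\downarrow0$ if $\gamma=0$. ∎

Call $\chi$ *regular* if it has at most $2n$ points and every open subinterval of $[0,L]$ of length $\ell$ contains at least $m$ of them. All its windows then have length at most $\ell$. Chernoff's bound, applied to the total count and to at most $3K$ cells with lengths in $[\ell/3,\ell/2]$, shows that irregularity has negligible probability.

The next lemma shows that one point has little influence, however rough $p$ is.

**Lemma 3.** *For regular $\chi$,*
$$|\nabla_uR|\lesssim\frac{\sqrt m}n+\frac b{n\sqrt m}\,\mathbf 1\{u\notin(\ell,L-\ell)\}.$$
*For Poisson $\chi$, the same bound holds for the $L^4$ norm of $\nabla_uR$.*

*Proof.* A run of $k$ consecutive points contains $(k-m)_+$ windows. Hence, for $t\ge0$,
$$\sum_j(t-P_j)_+=\int_{\mathbb R}\big(\#\{i:p(u_i)\in[v,v+t]\}-m\big)_+dv .$$
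Adding a point therefore changes this sum by at most $t$.

Let $e=|\nabla_u\sum_jP_j|$. For $x,y,c\ge0$,
$$(|x-y|-c)_+=x-(y+c)+(y+c-x)_++(y-c-x)_+ .$$
The number of windows changes by at most one. So, for fixed $y$, the sum $\sum_j(|P_j-y|-c)_+$ changes by at most $e+3(y+c)$.

The function $\sqrt m\,h(x/\sqrt m)$ is a mixture, of total weight $M$, of the functions $(|x|-c)_+$ with $0\le c\le\Lambda\sqrt m$. Let $\Pi$ and $\tilde\Pi$ be the counting measures of the $P_j$ before and after the addition. By symmetry,
$$\nabla_uW_p=n^{-2}\iint h\big((x-y)/\sqrt m\big)\,d(\tilde\Pi-\Pi)(x)\,d(\tilde\Pi+\Pi)(y).$$
Since $\sum_jP_j\le m(L+b)\le2mn$ in both configurations,
$$|\nabla_uW_p|\le\frac M{n^2\sqrt m}\big\{12mn+2(\nu+1)(e+3\Lambda\sqrt m)\big\}.\tag{5}$$

For $\nu\ge m$, the sum $\sum_jP_j$ equals the sum of the last $m$ values $p(u_i)$ minus the sum of the first $m$. For regular $\chi$, it follows that $e=0$ if $u\in(\ell,L-\ell)$, and $e\le b$ otherwise. The same argument applies to $W_0$, with $\ell$ in place of $b$. This proves the first assertion.

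In all cases $e\le4n$, so (5) gives $|\nabla_uR|\lesssim K(1+\nu/n)\sqrt m/n$. Irregularity has negligible probability, so the second assertion follows by the Cauchy–Schwarz inequality. ∎

Lemma 3 bounds the fluctuations of $R$ by roughly $K^{-1/2}$, the order of the null fluctuations. We need a smaller bound when the gain $\gamma$ is small. Put $c_0=1/(120r+300)$.

**Lemma 4.** $\ \sqrt{\operatorname{Var}R}\lesssim K^{-5c_0}(\gamma+K^{-1/2})+b/n$.

*Proof.* Lemmas 1(c) and 3 give $\operatorname{Var}R\lesssim1/K+(b/n)^2$. This suffices when $\gamma\ge K^{-1/4}$. Suppose therefore that $\gamma<K^{-1/4}$. By Lemma 2,
$$\omega+K^{-1/20}\le CK^{-15c_0}.$$

Partition $[0,L]$ into two end blocks of length $\ell$ and at most $K$ interior blocks with lengths in $[\ell,2\ell]$. Let $\Delta_k$ be the change in $R$ when the process on block $k$ is resampled. Apply Lemma 1(c) conditionally on the other blocks, and then use Lemma 3. This gives
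$$\mathbb E\Delta_k^2\lesssim K^{-2}+(b/n)^2\ \ \text{(end blocks)},\qquad\mathbb E\Delta_k^4\lesssim K^{-4}\ \ \text{(interior blocks)}.\tag{6}$$

Put $\delta_j=\{P_j-t_j-\kappa(m)+m\}/\sqrt m$. By Lemma 1(a) and (2),
$$\frac1n\mathbb E\sum_j|\delta_j|\mathbf 1\{t_j\le\ell\}\le\int_0^\ell f(t)\Big\{2w(t)+CK^{-1/20}\frac{|t-m|}{\sqrt m}\Big\}dt\le CK^{-15c_0}.$$

The $(i,j)$ term of $R$ has absolute value at most $Mn^{-2}(|\delta_i|+|\delta_j|)$. Let $U_k$ be the sum of these bounds over the pairs in which at least one window meets block $k$. Windows that miss the block are unaffected by resampling. Hence $|\Delta_k|\le U_k+\tilde U_k$, where $\tilde U_k$ is computed from the resampled process.

For regular $\chi$, each window meets at most three blocks, so $\sum_kU_k\le CMn^{-1}\sum_j|\delta_j|$. Let $E_k$ be the event that both configurations are regular. Since they have the same law,
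$$\sum_k\mathbb E[|\Delta_k|;E_k]\lesssim K^{-15c_0}.$$

Now use $\Delta^2\le x|\Delta|+\Delta^4/x^2$ with $x=K^{-1+5c_0}$. Together with (6), this gives
$$\sum_{k\text{ interior}}\mathbb E[\Delta_k^2;E_k]\lesssim K^{-1-10c_0}.$$
The complements of the $E_k$ contribute a negligible amount, by (6) and Cauchy–Schwarz. Lemma 1(b) finishes the proof. ∎

We next pass to a fixed number of points. De-Poissonization through the effect of added points is a standard device; see Penrose and Yukich (2001).

**Lemma 5.** *Let $\chi$ consist of $\nu$ iid uniform points on $[0,L]$, where $|\nu-L|\le K^{-1/4}\sqrt n$. With probability tending to one, uniformly in $\nu$,*
$$R\ge\gamma/4-K^{-1/2-c_0/2}-K^{1/100}\,b/n .$$

*Proof.* For the Poisson process, Lemmas 2 and 4 and Chebyshev's inequality show that
$$R\ge\gamma/4-2K^{-1/2-2c_0}-K^{1/100}\,b/n\tag{7}$$
fails with probability at most $K^{-4c_0}$.

By Stirling's formula, the number of Poisson points lies in $[\nu,\nu+K^{-c_0}\sqrt n]$ with probability at least $K^{-c_0}/C$. So there is an integer $\nu'$ in this range such that (7) fails with probability at most $CK^{-3c_0}$ for $\nu'$ iid points.

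Add $\nu'-\nu$ iid uniform points to $\chi$, one at a time. By the binomial Chernoff bound, $\chi$ is regular with probability tending to one, and then all the intermediate sets are regular. On this event, Lemma 3 bounds the expected total absolute change in $R$ by
$$\lesssim K^{-c_0}\sqrt n\Big(\frac{\sqrt m}n+\frac\ell n\cdot\frac b{n\sqrt m}\Big)\lesssim K^{-1/2-c_0}.$$
Markov's inequality gives the result. ∎

We can now include the ends of the sample. Put $d_n=m(5K^{1/4})^{1-r}$.

**Theorem 2.** *Let $r\ge1$, and let $F=F_n$ be any sequence of distributions on $[0,1]$. There are a constant $c_1=c_1(r)>0$, nonrandom sequences $s\in[0,n]$ and $\gamma\in[0,1]$, and random variables $y_1,y_2,y_3\ge0$ such that*
$$\frac G\theta\ge\Big(1-\frac sn\Big)^r\Big(\frac{G^0}\theta+c_1\gamma\Big)+\frac{2-o_p(1)}{n\theta}\big(y_1^r+y_2^r+d_ny_3^r\big)-o_p\Big(K^{-1/2}+\frac sn\Big),\tag{8}$$
$$s\le y_1+y_2+y_3+o_p(\sqrt{nm}).\tag{9}$$
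*Here $y_1=(Y_0-2m)_+$ and $y_2=(Y_{n-m}-2m)_+$.*

*If $F$ is fixed, then $s/n\to s_F:=F^{-1}(0+)+1-F^{-1}(1-)$. If moreover $s_F=0$ and $F$ is not uniform, then $\liminf\gamma>0$.*

*Proof.* **Choice of a cut.** The function $s(u)=q(u)+n-q(n-u)$ is nondecreasing on $(0,n/2)$, with values in $[0,n]$. The numbers $\sqrt{nm}+s(k\ell)$ lie in $[\sqrt{nm},2n]$. They therefore cannot increase by a factor $1+K^{-1/5}$ at each of $\lceil K^{1/5}\log K\rceil$ successive steps. So there is $a\in[\ell,mK^{1/4}]$ such that, with $s=s(a)$ and $\varepsilon_n=K^{-1/2}+s/n$,
$$s(a+\ell)-s\le K^{-1/5}n\varepsilon_n.\tag{10}$$

Let $I=\{j:a\le S_j,\ S_{j+m}\le n-a\}$, and let $J$ be the set of remaining indices. With probability tending to one, $J$ lies within the first and the last $2mK^{1/4}$ indices. We work on this event.

**The ends.** Let $k$ be the last index with $S_k<a$. Telescoping gives
$$\sum_{j=1}^kY_j=\sum_{i=k+1}^{k+m}x_i-\sum_{i=1}^mx_i\ge m\{q(a)-Y_0\}.$$
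Add the corresponding inequality at the right end. With $J'=J\setminus\{0,n-m\}$, we get
$$s\le Y_0+Y_{n-m}+\frac1m\sum_{j\in J'}Y_j.\tag{11}$$
This proves (9) with $y_3=m^{-1}\sum_{j\in J'}(Y_j-2m)_+$, because $4m+2|J|=o(\sqrt{nm})$.

The average of $Y_i$ over $I$ is at most $mn/|I|\le2m$. By Jensen's inequality and then Hölder's inequality,
$$\frac2{n^2}\sum_{j\in J}\sum_{i\in I}|Y_j-Y_i|^r\ge\frac{2|I|}{n^2}\sum_{j\in J}(Y_j-2m)_+^r\ge\frac{2-o(1)}n\big(y_1^r+y_2^r+d_ny_3^r\big).\tag{12}$$

**The interior.** If $s>(1-K^{-1/10})n$, take $\gamma=0$. The first term on the right of (8) is then $o_p(\varepsilon_n)$, so (12) suffices. Otherwise put
$$L=n-2a,\qquad\varrho=\frac{n-s(a+\ell)}L,\qquad p(u)=\frac{q(a+u)}\varrho .$$
By (10), $\varrho\ge K^{-1/10}/2$ and $b/n\le2K^{-1/10}\varepsilon_n$. Thus A1 holds, and we take the associated $\gamma$.

The number of $S_i$ in $[a,n-a]$ is $L+O_p(\sqrt a)$, and $\sqrt a\le K^{-3/8}\sqrt n$. Given their number, these points are iid uniform. After translation by $-a$, their windows are exactly those indexed by $I$. Lemma 5 gives
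$$W_p\ge W_0+\gamma/4-o_p(\varepsilon_n).$$

By (1), the pairs with an index in $J$ contribute $O_p(K^{-3/4})$ to $m^{-r/2}G^0$. Also by (1), replacing $|\cdot|^r$ by $h$ causes a change with negligible mean. Hence $W_0=m^{-r/2}G^0+O_p(K^{-3/4})$. Finally,
$$n^{-2}\sum_{i,j\in I}|Y_i-Y_j|^r\ge\varrho^rm^{r/2}W_p\ge\{1-s(a+\ell)/n\}^r\,m^{r/2}W_p .$$
Using (10) and adding (12), we obtain (8) with $c_1=\inf_m m^{r/2}/(4\theta)$.

**Fixed $F$.** Since $a/n\to0$, we have $s/n\to s_F$. Suppose that $s_F=0$ and that $\gamma\to0$ along a subsequence. Then $\varrho\to1$, and $\omega\to0$ by Lemma 2.

As $\mathbb P(\tau\ge m)$ is bounded below, there are $t=t_n\in[m,\ell]$ with $w(t)\to0$. By (2), $\kappa(t)/t\to1$. It follows that
$$\frac{F^{-1}(v+t/n)-F^{-1}(v)}{t/n}\to1\quad\text{in }L^1_{\rm loc}(0,1).$$
Integration between continuity points $v<v'$ gives $F^{-1}(v')-F^{-1}(v)=v'-v$. Hence $F$ is uniform. ∎

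## 4 Asymptotically unbiased and consistent tests

The following alternatives show that Theorem 2 is sharp. For $0<y<n/2$, let $F_y$ be uniform on $[y/n,1-y/n]$.

**Lemma 6.** *Let $r>0$ and $y/\sqrt m\to\infty$. Under $F_y$,*
$$G=\Big(1-\frac{2y}n\Big)^rG^0+\frac{4y^r}n(1+o_p(1)).$$

*Proof.* We have
$$Y_j=(1-2y/n)T_j+y\,\mathbf 1\{j\in\{0,n-m\}\}.\tag{13}$$
The additions of $y$ affect only the $4(N-2)$ ordered pairs that contain exactly one end index. By (1), each such term changes by $y^r(1+o(1))$, with the error tending to zero in $L^1$ uniformly over the pairs. ∎

Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *For the test based on $G_{m,n}(r)$ with $m=o(n)$, the following hold.*

*(i) If $0<r<1$, then $\beta_n^*\to0$.*

*(ii) If $r=1$, then $\beta_n^*\to\alpha$ for $m\le3$, and $\beta_n^*\to0$ for $m\ge4$.*

*(iii) If $1<r<2$ and $m/n^{r-1}\to\lambda\in[0,\infty]$, then*
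$$\beta_n^*\to\Phi\bigg(-z_\alpha-\frac{2(r-1)}{\sigma_r}\Big(\frac{\mu_r\sqrt\lambda}2\Big)^{1/(r-1)}\bigg).$$

*(iv) If $r\ge2$, then $\beta_n^*\to\alpha$.*

*Proof.* For (i), take $y=n/4$ in Lemma 6. Then $G/\theta\to2^{-r}<1$ in probability, so the power tends to zero.

Let $r\ge1$. By passing to subsequences, assume that $m$ is fixed or tends to infinity. Put
$$\lambda_n=\frac\theta{2(nm)^{(r-1)/2}},\qquad D_n=\frac{\sqrt K(G-G^0)}\theta .$$
For any sequence of alternatives, write $v_i=y_i/\sqrt{nm}$. Use $(1-s/n)^r\ge1-rs/n$ and $G^0/\theta=1+o_p(1)$ in (8), and then apply (9). With $(a_1,a_2,a_3)=(1,1,d_n)$, this gives
$$D_n\ge\sum_{i=1}^3\Big\{(1-o_p(1))\frac{a_iv_i^r}{\lambda_n}-(r+o_p(1))v_i\Big\}-o_p(1).\tag{14}$$
On the other hand, suppose that $\liminf\lambda_n>0$. For fixed $v>0$, Lemma 6 with $y=v\sqrt{nm}$ gives
$$D_n=2(v^r/\lambda_n-rv)+o_p(1)\quad\text{under }F_y.\tag{15}$$

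Let $r=1$. The Gini mean difference of the gamma law is $\theta=2m\binom{2m}m4^{-m}$. Thus $\lambda_n=\theta/2$ increases with $m$, and its first four values are
$$\tfrac12,\qquad\tfrac34,\qquad\tfrac{15}{16},\qquad\tfrac{35}{32}.$$
For $m\le3$ we have $\lambda_n<1\le d_n$, so (14) gives $D_n\ge-o_p(1)$. By Theorem 1, the lower limit of the power is at least $\alpha$ along every sequence of alternatives. For $m\ge4$, the shift in (15) tends to $-\infty$ as $v\to\infty$. This proves (ii).

Let $r>1$. Then $\lambda_n\asymp(m/n^{r-1})^{1/2}$, and
$$\lambda_n/d_n\le C(K^{1/4}/\sqrt n)^{r-1}\to0 .$$
For $x>0$, the minimum of $v^r/x-rv$ over $v\ge0$ is $-(r-1)x^{1/(r-1)}$, attained at $v=x^{1/(r-1)}$. If $\lambda_n\to x<\infty$, then (14) gives
$$D_n\ge-2(r-1)x^{1/(r-1)}-o_p(1).$$
For $x>0$, (15) attains this bound. If $\lambda_n\to\infty$, then (15) gives arbitrarily large negative shifts. In (iii) we have $\lambda_n\to\mu_r\sqrt\lambda/2$, and in (iv) we have $\lambda_n\to0$. Theorem 1 now gives both assertions. ∎

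For $1<r<2$, consistency has a different threshold.

**Theorem 4.** *The test based on $G_{m,n}(r)$ with $m=o(n)$ is consistent if and only if either $r=1$ and $m\le3$ eventually, or $r>1$ and $m=o(n^{2-2/r})$. In every other case, its power against some fixed uniform law on a subinterval has lower limit zero.*

*For every $r\ge1$, the power tends to one against each fixed non-uniform $F$ whose support contains $0$ and $1$.*

*Proof.* Under the uniform law on $[\epsilon,1-\epsilon]$, Lemma 6 gives
$$G/\theta=(1-2\epsilon)^r+4\epsilon^r\frac{n^{r-1}}\theta(1+o_p(1))+o_p(1).\tag{16}$$
The deterministic part is eventually below a constant less than one if $r<1$, or if $r=1$ and $m\ge4$. If $r>1$ and $m\neq o(n^{2-2/r})$, then $n^{r-1}/\theta$ is bounded along a subsequence. The same conclusion then holds along it for small $\epsilon$. This proves necessity.

Now fix a non-uniform $F$ and let $r\ge1$. If the support contains $0$ and $1$, then $s_F=0$. Theorem 2 gives $G/\theta\ge1+c_1\gamma-o_p(1)$ with $\liminf\gamma>0$, so the power tends to one.

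If $s_F>0$, then (9) gives $y_1+y_2+y_3\ge(s_F-o_p(1))n$. For $r=1$ and $m\le3$, (8) yields
$$G/\theta\ge1+s_F(2/\theta-1)-o_p(1),$$
and $\theta<2$. For $r>1$, the second term on the right of (8) is at least of order $\min(1,d_n)\,n^{r-1}/\theta$. Now
$$d_nn^{r-1}/\theta\asymp m^{r/2}K^{3(r-1)/4}\to\infty,$$
and $n^{r-1}/\theta\to\infty$ when $m=o(n^{2-2/r})$. In both cases the power tends to one. ∎

The statistics $G_{m,n}(2)$ and $V$ give the same test when $\sum_jY_j$ is constant. For $m\ge2$ this sum is not constant, and the two tests can behave very differently.

**Theorem 5.** *Let $m=o(n)$ and $m^5/n\to\lambda\in[0,\infty]$. For the test based on $V$,*
$$\beta_n^*\to\Phi\big(-z_\alpha-\sqrt{3\lambda}\big).$$

*Proof.* Take $r=2$, so that $\theta=2m$. Again assume that $m$ is fixed or tends to infinity. We have
$$V=\frac{N-1}2G+\frac{(mn-B)^2}N,\qquad B=\sum_{k=1}^{m-1}(x_k+n-x_{n-k}).$$
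Since $\operatorname{Var}S_k\le k$, we have $B^0=m(m-1)+O_p(m^{3/2})$. Therefore $V^0$ differs from a nonrandom sequence by
$$\tfrac12(N-1)(G^0-\theta)+O_p(m^{5/2}).\tag{17}$$
For $\lambda<\infty$, Theorem 1 shows that (17), divided by $\sqrt{nm^3}$, has a nondegenerate centred normal limit. Its variance is $4/3$ if $m\to\infty$.

Let $\lambda<\infty$. Under any alternative, $B\le(m-1)(y_1+y_2+4m)$ and
$$(mn-B)^2-(mn-B^0)^2\ge-2mnB.$$
Combine these inequalities with (14), noting that $m^3=o(\sqrt{nm^3})$. We obtain
$$V-V^0\ge\sum_{i=1}^2\big\{(1-o_p(1))y_i^2-(2+o_p(1))m^2y_i\big\}-o_p(\sqrt{nm^3})\ge-2m^4-o_p(\sqrt{nm^3}).$$
This proves the required lower bound on the power, and settles the case $\lambda=0$.

If $\lambda>0$, then $m\to\infty$ and $V^0=nm^2(1+o_p(1))$. By (13), under $F_y$,
$$V-V^0=-4ym^2(1-y/n)(1+o_p(1))+2y^2 .$$
Take $y=\min(m^2,n/4)$. For finite $\lambda$, this attains the lower bound. For $\lambda=\infty$, it gives $V-V^0\le-(1+o_p(1))ym^2$. Since $ym^2$ is of larger order than $\sqrt{nm^3}+m^{5/2}$, (17) shows that the power tends to zero. ∎

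There is a simple remedy, namely the circular convention used by Mirakhmedov (2025), among others. Put $x_{i+n}=x_i+n$ and define $Y_j=x_{j+m}-x_j$ for $0\le j<n$. Let
$$G^\circ=\frac1{n(n-1)}\sum_{i,j=0}^{n-1}|Y_i-Y_j|^r .$$

**Theorem 6.** *For every $r\ge1$ and $m=o(n)$, the test based on $G^\circ$ is consistent and asymptotically unbiased.*

*Proof.* Under $H_0$, the added spacings have the law of $T_0$. Thus (1) gives $G^\circ-G=O_p(\theta/K)$, and Theorem 1 applies to $G^\circ$.

In the proof of Theorem 2, add the $m-1$ new indices to $J$. Then $|J|\le5mK^{1/4}$ and $J$ is an arc of the circle. Telescoping along this arc replaces (11) by $s\le m^{-1}\sum_{j\in J}Y_j$. Therefore (8) and (9) hold for $G^\circ$ with
$$y_1=y_2=0,\qquad y_3=m^{-1}\sum_{j\in J}(Y_j-2m)_+ .$$

For $r>1$, the proofs of Theorems 3 and 4 treated $y_3$ without any restriction on $m$. For $r=1$, they need only that $2d_n/\theta$ stays above a constant greater than one. This holds because $d_n=m$ and $\theta\le\sqrt{2m}$. ∎

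**Remark.** The wrapped spacings sum to $mn$. Hence the case $r=2$ of Theorem 6 also covers the wrapped Greenwood test.

## 5 Numerical illustration

The table gives the limits in probability of $G_{m,n}(1)$ for fixed $m$, computed from (16).

| $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Under $H_0$ | 1.000 | 1.500 | 1.875 | 2.188 | 2.461 | 3.524 |
| Under $U[1/4,3/4]$ | 1.500 | 1.750 | 1.938 | 2.094 | 2.230 | 2.762 |

From $m=4$ onwards, the second row is below the first. The test then accepts uniformity with probability tending to one, although half of the unit interval is empty.

For $r=3/2$ we have $\sigma_r\approx0.867$ and $\mu_r\approx1.446$. With $m\sim\sqrt n$ and $\alpha=0.05$, the test is consistent, but its smallest power tends to about $0.012$.

Against Beta$(3,3)$ with $n=50$, Singh and Misra (2021) report powers $0.76$, $0.29$, $0.14$, $0.079$ and $0.025$ for $r=1$ and $m=1,2,4,5,10$. This law has full support, so Theorem 4 shows that it is eventually detected. Small samples from it leave both ends nearly empty, which suggests that the same mechanism is at work. That finite sample explanation is heuristic.

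## 6 Conclusion

We have determined, for all $r>0$ and $m=o(n)$, when the generalized Gini test based on overlapping $m$-spacings is asymptotically unbiased and when it is consistent. Uniform laws on subintervals are asymptotically least favourable. Gini's mean difference has both properties only up to $m=3$. The mean squared difference always has both, whereas the Greenwood test becomes asymptotically biased at $m\asymp n^{1/5}$. Adding the $m-1$ wrapped spacings secures both properties for every $r\ge1$. Orders $m$ proportional to $n$, and exact unbiasedness in finite samples, are not treated here.
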